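# Noisy Sorting without Transitivity: Universal Minimax Rates and an Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation-based models for pairwise comparisons usually assume that the likely winners form a linear order. We show that a counting condition can replace this assumption. Take any class of tournaments that is closed under relabeling and deleting items and has between $1$ and $C^n n!$ members on $n$ items. Suppose that each pair is compared with probability $p$ and that the favorite wins with probability at least $\frac12+\lambda$. Then the minimax number of misoriented pairs is of order $n/(p\lambda^2)\wedge n^2$, exactly as in noisy sorting. A single polynomial-time algorithm, which is not told the class, attains this rate up to logarithmic factors. Both statements fail for a class with at most $(n!)^2$ members, the second under the planted clique hypothesis. The proof extends to every tournament the classical bound on the number of permutations with few inversions.

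## 1 Introduction

Suppose that item $u$ beats item $v$ with an unknown probability $M_{uv}$, and that we observe a sparse random sample of comparisons among $n$ items. We want to learn the favorite of each pair. The favorites form a tournament, and some assumption on this tournament is needed to predict pairs that were never compared.

In the noisy sorting model of Braverman and Mossel (2008), the tournament is a linear order and favorites win with probability at least $\frac12+\lambda$. Mao, Weed and Rigollet (2018) found that this model behaves unusually well. Although there are $e^{\Theta(n\log n)}$ orders, the minimax rate at sampling density $p$ is $n/(p\lambda^2)$, with no logarithm. An efficient algorithm also nearly attains this rate when all favorites win with the same fixed probability and pairs are sampled with replacement. They asked whether the logarithmic and computational gaps of richer permutation-based models can be closed as well.

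Their arguments use transitivity throughout, by counting inversions and by sorting items according to their wins. Yet cycles are common in games, in ecology and in human preferences. There is also reason to expect trouble outside linear orders. An equivalence relation is likewise described by one permutation and one bit per item, but learning it costs a logarithm and appears to be computationally hard.

**Our contributions.** We prove that both phenomena hold for *every* hereditary class of tournaments that can be described by one permutation and $O(1)$ further bits per item.

First, each such class has doubling dimension $O(n)$ and the same minimax rate as noisy sorting. The main new fact is that any tournament has at most $(C(1+r))^n$ relabelings that change at most $rn$ pairs.

Second, we give a multistage algorithm for arbitrary tournaments. If the items can be ordered so that each row of the tournament changes value at most $k$ times, the algorithm misorients $O(k^2n\log^8 n/(p\lambda^2))$ pairs. It knows neither $k$ nor the order. Since $k=O(\log n)$ in the classes above, it is nearly minimax for all of them at once. It allows arbitrary winning probabilities above $\frac12+\lambda$, any $\lambda$, and sampling with or without replacement.

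Third, we show that neither conclusion extends to all classes described by two permutations.

**Related work.** Strong stochastic transitivity (Shah et al., 2017) requires the whole matrix $M$ to be monotone in a hidden order. Under that assumption, Graf, Carpentier and Verzelen (2024) estimate level sets of $M$ in polynomial time at the rate $n/(p\lambda^2)$, up to logarithms. This is the closest algorithmic result we know. Rajkumar and Agarwal (2016) impose low rank on a transform of $M$. We constrain only the signs of $M-\frac12$, and these may contain many cycles. Direct max-norm relaxations, in the style of Hazan, Kale and Shalev-Shwartz (2012), lead to the slower rate $n^{3/2}/(\lambda\sqrt p)$, up to logarithms. For block models, the extra logarithm was identified by Gao, Lu and Zhou (2015), and Luo and Gao (2024) give low-degree evidence of a computational gap.

On the combinatorial side, Geniet and Thomassé (2023) proved that the classes considered here are those of bounded twin-width. They also showed that binary search trees reveal the structure of a fully known tournament. Random pivoting in tournaments was analyzed by Ailon, Charikar and Newman (2008). Bonnet et al. (2025) applied the orderings of Chazelle and Welzl (1989) to small graph classes. Our algorithm uses a multiscale nuclear norm like that of Ong and Lustig (2016), and a balanced form of the neighborhood smoothing of Zhang, Levina and Zhu (2017).

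**Organization.** Section 2 defines the models and Section 3 states the results. Section 4 studies the metric entropy of classes of tournaments. Section 5 contains the remaining proofs, and Section 6 lists open problems.

**Notation.** Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log_2n\rceil+1$. The constants $C,c$ and those hidden in $\lesssim$ are universal, while $C_{\mathcal T},c_{\mathcal T}$ may depend on a class $\mathcal T$. For vectors or matrices, $d(\cdot,\cdot)$ counts differing entries. Row $u$ of $X$ is $X_u$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the entrywise $\ell_1$, Frobenius and nuclear norms.

## 2 Problem formulation

A *tournament* is an antisymmetric matrix $T$ with off-diagonal entries $\pm1$, where $T_{uv}=1$ means that $u$ is favored over $v$. For $\lambda\in(0,\frac12)$, let
$$\mathcal M(T,\lambda)=\{M\in[0,1]^{n\times n}:\ M_{uv}+M_{vu}=1,\ \ M_{uv}\ge\tfrac12+\lambda\text{ if }T_{uv}=1\}.$$

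A *model* $\mathcal T$ is a class of tournaments that has members of every size and is closed under relabeling and deleting items. Let $\mathcal T_n$ be the set of its members on $[n]$. The model is *small* if $|\mathcal T_n|\le C_{\mathcal T}^n\,n!$ for all $n$. Linear orders form a small model, and so do the following.

- *Cyclic dominance.* Items lie on a circle, and each is favored over those in the next half circle.
- *Nested games.* Items are split into at most $t$ groups, for a fixed $t$. An arbitrary tournament on the groups decides the pairs across groups, and each group is split again in the same way.
- *One latent trait.* Item $u$ has a trait $x_u\in\mathbb R$. A fixed rule picks the favorite from the position of $(x_u,x_v)$ relative to finitely many monotone curves. Once the items are sorted, each curve is encoded by a lattice path.

The *alternation number* $k(T)$ is the least $k$ such that, in some ordering of the items, every row of $T$ changes value at most $k$ times. By antisymmetry, the same then holds for the columns. A linear order has $k(T)\le2$.

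### 2.1 Sampling models

We use the two schemes of Mao, Weed and Rigollet (2018).

- $(O_1)$ Each pair is compared once with probability $p\in(0,1]$, independently.
- $(O_2)$ We draw $N\le\binom n2$ pairs uniformly with replacement, and set $p=N/\binom n2$.

Outcomes are independent and governed by $M$. Let $N_{uv}$ be the number of comparisons between $u$ and $v$, and let $Y_{uv}$ be the number won by $u$ minus the number won by $v$. In both schemes $\mathbb EY_{uv}=p(2M_{uv}-1)$. We put $\Xi=Y-\mathbb EY$.

### 2.2 Measures of performance

The loss $d(\hat T,T)$ is twice the number of misoriented pairs. For linear orders it is twice the Kendall tau distance. The minimax risk is
$$\mathcal R_n(\mathcal T)=\inf_{\hat T}\ \sup_{T\in\mathcal T_n,\ M\in\mathcal M(T,\lambda)}\mathbb E\,d(\hat T,T),$$
where the estimator may return any tournament.

## 3 Main results

### 3.1 Minimax rates of small models

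**Theorem 1.** *Let $\mathcal T$ be a small model and $\lambda\le\frac14$. Under $(O_1)$ or $(O_2)$,*
$$c\Big(\frac n{p\lambda^2}\wedge n^2\Big)\le\mathcal R_n(\mathcal T)\le C_{\mathcal T}\Big(\frac n{p\lambda^2}\wedge n^2\Big).$$

A union bound over $\mathcal T_n$ would lose a factor $\log n$. The theorem shows that this factor is never needed. Its estimator, however, depends on $\mathcal T$ and uses exhaustive search.

### 3.2 An efficient multistage algorithm

We need two definitions.

*Pivot trees.* Let $X$ be a tournament and $b\ge8$ an integer. We grow a random binary tree whose nodes $w$ carry sets of items $V_w$, starting from $[n]$ at the root. If $|V_w|\le b$, then $w$ is a leaf. Otherwise, draw a pivot $z_w$ uniformly among the items of $V_w$ that have, according to $X$, at least $|V_w|/8$ wins and at least $|V_w|/8$ losses within $V_w$. Send $u\in V_w$ to the right child if $X_{uz_w}>0$, and to the left child otherwise. Reading the leaves from left to right gives an ordering in which every $V_w$ is consecutive.

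*Decompositions.* Given an ordering, let $m$ run through $b,2b,4b,\dots$ up to the first value that is at least $n$. For each $m$, cut the ordered items into consecutive blocks of size $m$, the last possibly shorter. A product $Q$ of two such blocks is a *square of side* $m_Q=m$. A *decomposition* of a matrix $D$ is a family $L=(L_Q)$ with $D=\sum_QL_Q$ and $L_Q$ supported on $Q$. Its *height* is the largest absolute entry of any $L_Q$, and
$$\operatorname{cost}(L)=\sum_Q\sqrt{m_Q}\,\|L_Q\|_*.$$

Set $b=\lceil C_1\ell/(p\lambda^2)\rceil$ and $\theta=C_2\sqrt p\,\ell^{3/2}$ for large universal constants $C_1,C_2$. If $b>n$, return any tournament. Otherwise, start from any tournament $X$ and repeat the following stage $2\ell$ times, always with the same data.

1. **Sort.** Draw a pivot tree of $X$ and take its ordering.
2. **Match.** Among doubly stochastic matrices with entries in $\{0,1/b\}$, find $W$ minimizing $\sum_{u,v}W_{uv}\,d(X_u,X_v)$.
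3. **Fit.** Over $U\in[-1,1]^{n\times n}$ and families $L$ of height at most $8\ell$ such that $Z=WUW^\top+\sum_QL_Q$ lies in $[-1,1]^{n\times n}$, maximize
$$\langle Y,Z\rangle-\frac{p\lambda}8\|U-X\|_1-\theta\operatorname{cost}(L)$$
to within an additive error of $1$.
4. **Round.** Replace $X$ by the tournament with entries $\operatorname{sign}(Z_{uv}-Z_{vu})$, orienting ties arbitrarily.

The output $\hat T$ is the final $X$. Step 2 is a minimum-cost flow problem. Step 3 maximizes an explicit concave function over a bounded polytope in $O(n^2\ell)$ variables, for which the origin is strictly feasible. The running time is therefore a fixed polynomial in $n$.

The matrix $W$ averages each item with $b$ similar items, which spreads the errors of $X$ over blocks large enough to be tested against the data. The matrices $L_Q$ restore what averaging destroys. Sorting confines most of this correction to small squares, where the noise has small operator norm.

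**Theorem 2.** *For every tournament $T$ and every $M\in\mathcal M(T,\lambda)$, under $(O_1)$ or $(O_2)$,*
$$\mathbb E\,d(\hat T,T)\lesssim\frac{k(T)^2\,n\log^8n}{p\lambda^2}.$$
*This remains true if an adversary inspects the sample before the algorithm runs and reverses any number of comparisons lost by the favorite.*

**Corollary 3.** *On every small model $\mathcal T$, the algorithm has risk at most $C_{\mathcal T}\,n\log^{10}n/(p\lambda^2)$.*

The corollary follows from Theorem 2 and Lemma 7 below.

### 3.3 Two permutations are too many

Let $\mathcal T^{\rm rev}$ consist of the tournaments obtained from a linear order by partitioning the items into classes and reversing every pair within a class. This model has at most $(n!)^2$ members on $[n]$.

We use the planted clique hypothesis in the following form. Fix $\gamma>0$, and plant in $G(n,\frac12)$ a clique containing each vertex independently with probability $n^{-1/2-\gamma}$. Then no randomized polynomial-time test distinguishes the result from $G(n,\frac12)$ with advantage bounded away from zero.

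**Proposition 4.** *Under $(O_1)$ with $p=1$ and $\lambda=\frac16$, we have $\mathcal R_n(\mathcal T^{\rm rev})\asymp n\log n$ for large $n$. Under the planted clique hypothesis, no polynomial-time estimator has worst-case risk $O(n^{3/2-\gamma})$ on this model, for any $\gamma>0$.*

## 4 Tournaments and relabelings

This section proves that small models have doubling dimension $O(n)$. A set is *$\varepsilon$-separated* if its pairwise distances exceed $\varepsilon$.

**Proposition 5.** *Let $\mathcal T$ be small, $T_0$ a tournament and $0<\varepsilon\le R$. If $\mathcal P\subseteq\mathcal T_n$ is $\varepsilon$-separated and lies within distance $R$ of $T_0$, then*
$$\log|\mathcal P|\le C_{\mathcal T}\,n\log(2R/\varepsilon).$$

We begin by checking that pivot trees are well defined and balanced. This is the step that has no analogue for symmetric relations. Among any $t$ items, one has at least $(t-1)/2$ wins against the others. Hence fewer than $|V_w|/4+1$ items of $V_w$ have too few wins to be a pivot, and likewise for losses. Since $|V_w|>8$, at least $|V_w|/4$ items are eligible. Thus, given the tree above an internal node $w$,
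$$\mathbb P(z_w=z)\le4/|V_w|\quad\text{for every item }z.\tag{4.1}$$
Each child has at most $\frac78|V_w|$ items. So the depth is $O(\ell)$, and for each item $u$,
$$\sum_{w\text{ internal}:\ u\in V_w}\sqrt{b/|V_w|}\lesssim1.\tag{4.2}$$

For a matrix $S$ and a permutation $\sigma$, write $S^\sigma_{uv}=S_{\sigma(u)\sigma(v)}$. When $S=T_0$ is a linear order, the next lemma is the upper bound on inversions used by Mao, Weed and Rigollet (2018). When $S=T_0$ and $r=0$, it gives the classical exponential bound on automorphisms of tournaments (Dixon, 1967).

**Lemma 6.** *For every tournament $T_0$, matrix $S$ and $r\ge0$,*
$$\big|\{\sigma:\ d(S^\sigma,T_0)\le rn\}\big|\le\big(C(1+r)\big)^n.$$

*Proof.* Draw a pivot tree of $T_0$ with $b=8+\lceil r\rceil$. For a permutation $\sigma$ and an internal node $w$, let $a_w(\sigma)$ count the $u\in V_w$ with $S^\sigma_{uz_w}\ne(T_0)_{uz_w}$.

We describe $\sigma$ from the root down. Suppose that the set $\sigma(V_w)$ is known. Specify $\sigma(z_w)$, for which there are $|V_w|$ choices. The image of the right child differs from $\{i\in\sigma(V_w):S_{i\sigma(z_w)}>0\}$ by a set $F_w\subseteq\sigma(V_w)$ with $|F_w|\le a_w(\sigma)$. Specifying $F_w$ determines the images of both children. At the leaves, at most $b^n$ choices remain in total.

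The sum of $(b/|V_w|)^{|F|}$ over all $F\subseteq\sigma(V_w)$ is at most $e^b$. Therefore, for every tree,
$$\sum_\sigma\prod_w\Big(\frac b{|V_w|}\Big)^{a_w(\sigma)}\le b^n\prod_w|V_w|e^b\le(Cb)^n,\tag{4.3}$$
with products over internal nodes. The last step follows from (4.2), because
$$\sum_w(b+\log|V_w|)=\sum_u\sum_{w:\,u\in V_w}\frac{b+\log|V_w|}{|V_w|}\lesssim n.$$

Now fix $\sigma$ with $d(S^\sigma,T_0)\le rn$, and let $d_u$ be the number of disagreements in row $u$. By (4.1), (4.2) and $\log x\le\sqrt x$,
$$\mathbb E\sum_wa_w(\sigma)\log\frac{|V_w|}b\le\sum_u4d_u\,\mathbb E\sum_{w:\,u\in V_w}\frac{\log(|V_w|/b)}{|V_w|}\lesssim\frac{rn}b\le n.$$
By Jensen's inequality, each such $\sigma$ contributes at least $e^{-Cn}$ to the expectation of the left side of (4.3). ∎

The next lemma combines known results. Let $O(u)=\{z:T_{uz}=1\}$.

**Lemma 7.** *For a small model $\mathcal T$ there is a constant $\kappa\ge1$ such that every $T\in\mathcal T_n$ has the following properties.*

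*(a) For any probability measure $\mu$ on $[n]$ and $\alpha\in(0,1]$, a set of items with pairwise distances $\mu(O(u)\triangle O(v))\ge\alpha$ has size at most $\kappa/\alpha$.*

*(b) $k(T)\lesssim\kappa\log n$.*

*Proof.* A graph or tournament has *twin-width* at most $t$ if its singletons can be merged into one part, two parts at a time, so that at all times each part has a nonconstant relation with at most $t$ other parts. We use three theorems.

1. A hereditary class of tournaments with at most exponentially many isomorphism types of each size has bounded twin-width (Geniet and Thomassé, 2023).
2. In a graph of twin-width at most $t$, the neighborhoods have at most $C(t)\,m$ distinct intersections with any set of $m\ge1$ vertices (Bonnet et al., 2022).
3. Suppose that a set system has VC dimension at most $D$ and pairwise $\mu$-distances at least $\alpha$. Then its size is at most twice its largest number of distinct intersections with a set of at most $CD/\alpha$ points (Haussler, 1995; see Mustafa, 2016, for this form).

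By Lemma 6, a tournament has at most $C^n$ automorphisms. So $\mathcal T_n$ has at most $C_{\mathcal T}^n$ isomorphism types, and $\mathcal T$ has twin-width at most some $t$. Consider the bipartite graph joining a left copy of $u$ to the right copies of $O(u)$. Performing each merge on the left and then on the right shows that it has twin-width at most $t+2$. The second theorem now bounds the number of intersections linearly, which also bounds the VC dimension. The third theorem gives (a).

For (b) we use the reweighting argument of Chazelle and Welzl (1989). Give each column weight $1$ and make all items active. When $j\ge2$ items are active, (a) provides two of them, $u$ and $v$, such that $O(u)\triangle O(v)$ has at most a fraction $2\kappa/j$ of the total weight. Join $u$ and $v$ by an edge, double the weights in $O(u)\triangle O(v)$, and deactivate $u$.

The edges form a spanning tree, and the final total weight is at most $n\prod_{j=2}^n(1+2\kappa/j)\le n^{1+2\kappa}$. So each column separates the ends of at most $(1+2\kappa)\log_2n$ edges. Listing the items in depth-first order at most doubles this count, and the zero diagonal entry adds at most two changes. ∎

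*Proof of Proposition 5.* We may assume $\varepsilon\le n^2$. We assign to each $T\in\mathcal P$ a block matrix $S$ with $d(S,T)\le\varepsilon/2$. If $\varepsilon\le100n$, take $S=T$, with singleton parts.

Otherwise let $s=\lfloor\varepsilon/(7n)\rfloor$. Apply Lemma 7(a) with uniform $\mu$ and $\alpha=s/(4n)$, group the items around a maximal separated set, and split the large groups. This gives $q\le(4\kappa+1)n/s$ parts, each of size at most $s$, within which $d(T_u,T_v)\le s$. Choose a uniform representative independently in each part. Let $\rho(u)$ be the representative of $u$, and set $S_{uv}=T_{\rho(u)\rho(v)}$.

There are at most $ns$ entries within parts. Across parts, replacing $u$ by $\rho(u)$ changes at most $ns$ entries. Then replacing $v$ by $\rho(v)$ changes at most $ns$ entries in expectation, because $\rho(u)$ is uniform in its part and independent of $\rho(v)$. Some choice of representatives therefore has $d(S,T)\le3ns\le\varepsilon/2$.

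Distinct members of $\mathcal P$ receive distinct matrices $S$, all within $2R$ of $T_0$. Up to relabeling, $S$ is determined by the isomorphism type of a member of $\mathcal T_q$ and a list of $q$ part sizes summing to $n$. Hence at most $C_{\mathcal T}^n$ types of matrices occur.

If the parts have sizes $n_1,\dots,n_q$, then $S$ is fixed by at least $\prod_in_i!\ge(n/(eq))^n$ permutations. In both cases, $S$ thus has at least $(1\vee c_{\mathcal T}\varepsilon/n)^n$ automorphisms. By Lemma 6, each type accounts for at most
$$\Big(\frac{C(1+2R/n)}{1\vee c_{\mathcal T}\varepsilon/n}\Big)^n\le\Big(\frac{C_{\mathcal T}R}\varepsilon\Big)^n$$
matrices within $2R$ of $T_0$. ∎

## 5 Proofs of the main results

We use Bernstein's inequality in the following form. Fix a matrix $D$ with entries in $[-2,2]$, at most $m$ of them nonzero, and fix a set $F$ of $m$ entries. With probability at least $1-3e^{-t}$,
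$$|\langle\Xi,D\rangle|\lesssim\sqrt{pmt}+t,\qquad N(F):=\sum_{(u,v)\in F}N_{uv}\le2pm+Ct.\tag{5.1}$$
Indeed, both quantities are sums of independent bounded variables with total variance $O(pm)$. The sum runs over pairs under $(O_1)$ and over draws under $(O_2)$.

### 5.1 Proof of Theorem 1

**Lower bound.** Every tournament on $2^n$ items contains a linear order on $n$ items, so $\mathcal T_n$ contains all linear orders. When the truth is a linear order, projecting an estimate onto the nearest linear order at most doubles its loss. The claim then follows from the lower bound of order $n/(p\lambda^2)\wedge n^2$ for noisy sorting in Kendall tau distance (Mao, Weed and Rigollet, 2018), which holds in both schemes for $p\le1$ and $\lambda\le\frac14$.

**Upper bound.** Let $H=C_{\mathcal T}n$, with the constant of Proposition 5 taken large, and let $\varepsilon=H/p$. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal T_n$, and let $\hat T$ maximize $\langle Y,\cdot\rangle$ over $\mathcal N$. The net is finer than the target accuracy because some pairs may have margins much larger than $\lambda$. We bridge the two scales by chaining, as in Massart and Nédélec (2006).

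Every tournament $T'$ satisfies
$$4p\lambda\,d(T',T)\le\langle\mathbb EY,T-T'\rangle\le2p\,d(T',T).\tag{5.2}$$
Fix $\tilde T\in\mathcal N$ within $\varepsilon$ of $T$. Optimality of $\hat T$, (5.2) and the triangle inequality give
$$4p\lambda\,d(\hat T,\tilde T)\le4H+\langle\Xi,\hat T-\tilde T\rangle.\tag{5.3}$$

For an integer $1\le t\le2\ell$, let $\mathcal B_t$ be the set of points of $\mathcal N$ within $2^t\varepsilon$ of $\tilde T$. For $0\le i\le t$, choose a maximal $2^i\varepsilon$-separated subset $\mathcal N_i\subseteq\mathcal B_t$, with $\mathcal N_0=\mathcal B_t$ and $\mathcal N_t=\{\tilde T\}$. Link each point of $\mathcal N_i$ to a point of $\mathcal N_{i+1}$ within distance $2^{i+1}\varepsilon$. By Proposition 5, there are at most $e^{H(t-i+1)}$ such links.

For $y\ge1$, apply (5.1) to each link with deviation parameter $4yH(t-i+1)$. With probability at least $1-e^{-yH}$, for all $t$ and all $T'\in\mathcal B_t$,
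$$\langle\Xi,T'-\tilde T\rangle\lesssim yH\sum_{i<t}\Big(\sqrt{2^i(t-i+1)}+(t-i+1)\Big)\lesssim yH\,2^{t/2}.$$
If $2^{t-1}\varepsilon<d(\hat T,\tilde T)\le2^t\varepsilon$, then (5.3) yields $\lambda2^t\lesssim y2^{t/2}$. On this event, therefore, $d(\hat T,T)\lesssim y^2\varepsilon/\lambda^2$. Integrating the tail gives risk $O(H/(p\lambda^2))$. The bound $n^2$ is trivial. ∎

### 5.2 Proof of Theorem 2

The claim is trivial if $b>n$, so assume $b\le n$. Write $k=k(T)$. For the analysis, label the items so that the natural order of $[n]$ attains $k$. The word *interval* always refers to this order, whereas blocks and squares refer to the ordering computed by the algorithm.

Consider one stage, with current tournament $X$. Any vector $\xi\in\mathbb R^n$ defines a path down the pivot tree, which turns right at $w$ if $\xi_{z_w}>0$ and left otherwise. In particular, item $u$ follows the path of $X_u$. Define $\Delta(\xi,\zeta)=|V_w|$ if the paths of $\xi$ and $\zeta$ separate at $w$, and $\Delta(\xi,\zeta)=0$ if they never separate. If two paths separate at $w$, any third path separates from one of them at $w$ or earlier. So $\Delta$ satisfies the triangle inequality.

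For an interval $I$, put $\omega(I)=\sum_{s:\ s,s+1\in I}\Delta(T_s,T_{s+1})$.

**Lemma 8.** *For a fixed item $u$ and a fixed vector $\xi$, we have $\mathbb E\,\Delta(X_u,\xi)\lesssim\ell\,d(X_u,\xi)$. For every pivot tree, $\omega([n])\lesssim kn\ell$.*

*Proof.* By (4.1), the pivot at a node $w$ on the path of $u$ is a coordinate where $X_u$ and $\xi$ differ with probability at most $4d(X_u,\xi)/|V_w|$. Multiply by $|V_w|$ and sum over the $O(\ell)$ nodes of the path.

If $T_s$ and $T_{s+1}$ separate at $w$, then column $z_w$ of $T$ changes value between $s$ and $s+1$. For each $w$ this happens at most $k$ times. Hence $\omega([n])\le k\sum_w|V_w|\lesssim kn\ell$. ∎

**Lemma 9.** *Write $\|x\|_\xi^2=\sum_ux_u^2\,(b+\Delta(X_u,\xi))$. For any vectors $x,y,\xi,\zeta$, the matrix $xy^\top$ has a decomposition that assigns each entry to a single square and has cost*
$$\lesssim\ell\,\big(\|x\|_\xi\|y\|+\|x\|\,\|y\|_\zeta\big).$$

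*Proof.* For $m\ge b$, the items $u$ with $\Delta(X_u,\xi)\le m$ belong to the first node of size at most $m$ on the path of $\xi$. They therefore lie in at most two blocks of size $m$.

Let $x^m$ be the restriction of $x$ to the items for which $m$ is the smallest side with $m\ge\Delta(X_u,\xi)$. Then $\sum_mm\|x^m\|^2\le2\|x\|_\xi^2$. Define $y^m$ in the same way from $\zeta$. The matrix $x^m(y^{m'})^\top$ is supported on at most four squares of side $m\vee m'$. Splitting it among them costs at most $2(\sqrt m+\sqrt{m'})\|x^m\|\|y^{m'}\|$. There are at most $\ell$ sides, so summing over $m,m'$ and applying Cauchy–Schwarz finishes the proof. ∎

The next lemma is the core of the argument. It shows that the difference between $T$ and a nearby row permutation of $T$ has a cheap decomposition, even though the algorithm's ordering need not resemble the true one.

**Lemma 10.** *Let $\psi,g$ be permutations and $R_{uv}=T_{u\,g(v)}-T_{\psi(u)\,g(v)}$. Put*
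$$h_u=b+\Delta(X_u,T_u)+\Delta(X_u,T_{\psi(u)})+\Delta(X_u,T_{g(u)}),\qquad\Lambda=\sum_uh_u.$$
*Then $R$ has a decomposition of height at most $4\ell$ and cost*
$$\lesssim k\ell^2\sqrt{n\big(\ell\|R\|_F^2+\Lambda\big)}.$$

*Proof.* **Telescoping.** At level $i=0,\dots,\ell-1$, cut $[n]$ into consecutive intervals of length $2^i$, the last possibly shorter. Choose a uniform point $r_J$ in each interval $J$, and let $J^+$ be the parent of $J$. Define $c_z(u)=T_{uz}-T_{\psi(u)z}$, so that the vectors $c_z$ are the columns of $R$ in some order. With $x_J=c_{r_J}-c_{r_{J^+}}$,
$$R=c_{r_{[n]}}\mathbf 1^\top+\sum_{i=0}^{\ell-2}\ \sum_{J\text{ at level }i}x_J\,\mathbf 1_{g^{-1}(J)}^\top.\tag{5.4}$$
Assign the first term to the largest square, whose side is below $2n$. Its expected cost is at most $\sqrt{2n}\,\|R\|_F$.

Now fix a level. Since the points $r_J$ are uniform,
$$\mathbb E\sum_J|J|\,\|x_J\|^2\le4\|R\|_F^2.\tag{5.5}$$

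**Splitting into pieces.** Let $S_J=\{s:T_{sr_J}\ne T_{sr_{J^+}}\}$. Two columns have at most $2k$ changes in total, so $S_J$ consists of at most $k+1$ maximal intervals. If $s\in S_J$, then row $s$ changes value within $J^+$. So each $s$ lies in at most $2k$ of the sets $S_J$ at this level.

The vector $x_J$ has entries in $[-4,4]$ and is supported on $S_J\cup\psi^{-1}(S_J)$. Split it into at most $2(k+1)$ vectors $x$ with disjoint supports, one in $I$ and one in $\psi^{-1}(I)$ for each maximal interval $I$ of $S_J$. With $y=\mathbf 1_{g^{-1}(J)}$, call each resulting matrix $xy^\top$ a *piece*. Summing over the pieces of this level, we have
$$\sum x_u^2\lesssim k\quad\text{for each }u,\qquad\sum y_v^2\lesssim k\quad\text{for each }v,\tag{5.6}$$
and, by Lemma 8,
$$\sum\big(\omega(I)+\omega(J)\big)\lesssim k\,\omega([n])\lesssim k^2n\ell.\tag{5.7}$$

**Cost of the pieces.** Apply Lemma 9 to each piece with $\xi=T_{\min I}$ and $\zeta=T_{\min J}$. By the triangle inequality, $b+\Delta(X_u,\xi)\le h_u+\omega(I)$ on the support of $x$, and $b+\Delta(X_v,\zeta)\le h_v+\omega(J)$ on the support of $y$. The cost of the piece is therefore at most $C\ell$ times
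$$\sqrt{\omega(I)+\omega(J)}\,\|x\|\|y\|+\Big(\sum_uh_ux_u^2\Big)^{1/2}\|y\|+\|x\|\Big(\sum_vh_vy_v^2\Big)^{1/2}.$$
Sum each of the three terms over the pieces using Cauchy–Schwarz, (5.6) and (5.7). The level costs
$$\lesssim\ell\Big[k\sqrt{n\ell}\,\Big(\sum_J|J|\,\|x_J\|^2\Big)^{1/2}+k\sqrt{n\Lambda}\Big].$$
Summing over levels and using (5.5), we see that some choice of the points $r_J$ achieves the claimed cost. Each entry of $R$ receives at most one contribution per level, of size at most $4$. So the height is at most $4\ell$. ∎

The algorithm reuses its data, so we must control the noise uniformly over orderings. We remove rows with many observations, as in Feige and Ofek (2005), and pass from indicator vectors to the operator norm, as in Bilu and Linial (2006).

**Lemma 11.** *With probability at least $1-n^{-10}$, the following hold simultaneously.*

*(a) For every doubly stochastic $W$ with entries in $\{0,1/b\}$ and every matrix $D$,*
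$$|\langle\Xi,WDW^\top\rangle|\le\frac{p\lambda}8\|D\|_1.$$

*(b) For every ordering and every family $L$ of height at most $8\ell$,*
$$\Big|\Big\langle\Xi,\sum_QL_Q\Big\rangle\Big|\le\theta\operatorname{cost}(L)+Cn\ell^3.$$

*Proof.* A *strip* is a set $\{u\}\times V$, where $V$ is a block of an ordering. There are at most $n!\,n^{3t}$ ways to choose an ordering and $t$ of its strips. By (5.1) and a union bound, the following two bounds hold with the stated probability. For all sets $A,B$ of sizes $a,a'$,
$$|\mathbf 1_A^\top\Xi\mathbf 1_B|\lesssim\sqrt{p\,aa'(a+a')\ell}+(a+a')\ell.\tag{5.8}$$
For every union $F$ of $t$ strips of one ordering,
$$N(F)\le2p|F|+C_0(t+n)\ell.\tag{5.9}$$

Each column of $W$ is $1/b$ times the indicator of $b$ items. By (5.8), every entry of $W^\top\Xi W$ has absolute value $O(\sqrt{p\ell/b}+\ell/b)$. This is at most $p\lambda/8$ when $C_1$ is large, which proves (a).

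For (b), fix an ordering and a side $m$. Call a strip at this scale *heavy* if it contains more than $4pm$ observations. Suppose that there are $t$ heavy strips, with union $F$. Since $pm\ge pb\ge C_0\ell$, inequality (5.9) gives
$$4pmt\le N(F)\le3pmt+C_0n\ell.$$
Hence $N(F)+p|F|\lesssim n\ell$. Let $\Xi'$ be obtained from $\Xi$ by zeroing $F$ and its transpose. Since $|\Xi_{uv}|\le N_{uv}+p$, we have $\|\Xi-\Xi'\|_1\lesssim n\ell$.

On a square $Q$ of side $m$, the matrix $\Xi'_Q$ is a submatrix of $\Xi$ padded with zeros, and its rows and columns have $\ell_1$ norm at most $5pm$. Let $A\times B\subseteq Q$, say with $a\le a'$. Then
$$|\mathbf 1_A^\top\Xi'\mathbf 1_B|\lesssim\sqrt{pm\ell\,aa'}+\min(a'\ell,\,pma)\lesssim\sqrt{pm\ell}\,\sqrt{aa'}.$$
A nonnegative unit vector $x$, with decreasing rearrangement $x_{(i)}$, equals $\int_0^\infty\mathbf 1_{\{x>s\}}\,ds$, and
$$\int_0^\infty|\{x>s\}|^{1/2}\,ds=\sum_ix_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\lesssim\sqrt\ell.$$
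Splitting vectors by sign, we obtain $\|\Xi'_Q\|\lesssim\sqrt{pm}\,\ell^{3/2}$. For large $C_2$ this is at most $\theta\sqrt m$.

The squares of side $m$ thus contribute at most $\theta\sqrt m\sum_{m_Q=m}\|L_Q\|_*+Cn\ell^2$. Summing over the sides proves (b). ∎

We now show that each stage halves the error until the target rate is reached. Fix data for which Lemma 11 holds. Condition on the current $X$, which determines $W$, and let $e=d(X,T)$.

**The truth has a cheap representation.** With indices taken modulo $n$, we have $\sum_ud(T_u,T_{u+1})\le kn+n\le2kn$. So the matrix $W^*$ with $W^*_{u,u+j}=1/b$ for $0\le j<b$ satisfies $\sum_{u,v}W^*_{uv}\,d(T_u,T_v)\le bkn$. By optimality of $W$,
$$\sum_{u,v}W_{uv}\,d(X_u,X_v)\le bkn+2e.$$
By Birkhoff's theorem, there is a random permutation $\psi$, independent of the tree, with $\mathbb P(\psi(u)=v)=W_{uv}$. The triangle inequality gives
$$\mathbb E\sum_ud(X_u,T_{\psi(u)})+\mathbb E\sum_ud(T_u,T_{\psi(u)})\lesssim e+bkn.\tag{5.10}$$

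Let $\psi'$ be an independent copy of $\psi$. By antisymmetry,
$$T_{uv}-T_{\psi(u)\psi'(v)}=\big[T_{uv}-T_{\psi(u)v}\big]-\big[T_{v\psi(u)}-T_{\psi'(v)\psi(u)}\big].$$
The first bracket is a matrix of the form in Lemma 10, and the second is the transpose of one. For both, (5.10) and Lemma 8 give
$$\mathbb E\|R\|_F^2\lesssim e+bkn,\qquad\mathbb E\Lambda\lesssim\ell\,(e+bkn).$$
Average their decompositions over $\psi$ and $\psi'$. This gives a decomposition $L^*$ of $T-WTW^\top$ of height at most $8\ell$. By convexity of the cost and Jensen's inequality,
$$\mathbb E\operatorname{cost}(L^*)\lesssim k\ell^{5/2}\sqrt{n(e+bkn)},\tag{5.11}$$
where the expectation is over the tree.

**Contraction.** The pair $(T,L^*)$ is feasible in Step 3 and produces the matrix $T$. Let $(U,L)$ be the computed solution, producing $Z$. Then
$$Z-T=W(U-X)W^\top-W(T-X)W^\top+\sum_QL_Q-\sum_QL_Q^*.$$
Apply Lemma 11 to these four terms and compare the two objective values. The penalties of $(U,L)$ cancel, leaving
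$$\langle\mathbb EY,T-Z\rangle\le\frac{p\lambda}4\|T-X\|_1+2\theta\operatorname{cost}(L^*)+Cn\ell^3.\tag{5.12}$$
An adversary adds to $Y$ a matrix $G$ with zero diagonal and $G_{uv}T_{uv}\ge0$. Since $Z$ has entries in $[-1,1]$, we have $\langle G,T-Z\rangle\ge0$. So (5.12) remains valid, with $\mathbb EY$ and $\Xi$ referring to the original sample.

The left side of (5.12) is at least $2p\lambda\sum_{u\ne v}|T_{uv}-Z_{uv}|$. Each pair misoriented in Step 4 contributes at least $2$ to this sum. Also $\|T-X\|_1=2e$. The new error $e'$ therefore satisfies
$$e'\le\frac e4+\frac{\theta\operatorname{cost}(L^*)+Cn\ell^3}{p\lambda}.$$
By (5.11) and the inequality $\sqrt{xy}\le x/4+y$,
$$\mathbb Ee'\le\frac e4+\frac{e+bkn}4+\frac{Ck^2n\ell^8}{p\lambda^2}\le\frac e2+\frac{C'k^2n\ell^8}{p\lambda^2}.$$
The initial error is at most $n^2$, so $2\ell$ stages give the stated bound. Data for which Lemma 11 fails contribute at most $n^{-8}$ to the risk. ∎

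### 5.3 Proof of Proposition 4

For the upper bound, maximize $\langle Y,\cdot\rangle$ over the model. A union bound in (5.1) with $t=Cn\log n$, together with (5.2), gives risk $O(n\log n)$. For the two lower bounds, fix the linear order and take $M_{uv}=\frac12+\frac16T_{uv}$.

**The logarithm.** Let $m=\lceil c\log n\rceil$ and $K=\lfloor n/(2m)\rfloor$. Put $m$ fixed items in each of $K$ classes, and assign every remaining item to an independent uniform class. Consider a remaining item $u$, and reveal the classes of all other items.

Relative to making $u$ a singleton, placing $u$ in a given class has Kullback–Leibler divergence at most the size of that class. So the mutual information between the class of $u$ and the data is at most $n/K$, which is at most $\frac12\log K$ for small $c$ and large $n$. By Fano's inequality, any rule misclassifies $u$ with probability at least $\frac13$.

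Different classes give rows that differ on $2m$ fixed items. Decoding to the nearest class therefore fails only if row $u$ of the estimate has at least $m$ errors. Summing over the remaining items gives risk at least $nm/6$.

**The computational gap.** Suppose that a polynomial-time estimator has risk $O(n^{3/2-\gamma})$, where we may assume $\gamma<1$. Let $\rho=n^{-1/2-\gamma/2}$ and $K=\lfloor1/\rho\rfloor$. Consider a graph $G$ whose planted clique contains each vertex with probability $\rho$. Give the clique vertices the hidden label $1$ and the others the label $0$.

Choose $\beta\le\frac12$ with $\beta/(K-1)=(1-\beta)\rho$. Select each vertex independently with probability $\beta$, and give it a new uniform label in $\{2,\dots,K\}$. Redraw each pair that contains a selected vertex, as an edge if the labels agree and by a fair coin otherwise. This requires no knowledge of the clique. It produces $K$ planted cliques whose labels are exchangeable.

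For each pair, let the lower item in the fixed order win with probability $\frac23$ if the pair is now an edge, and with probability $0$ otherwise. Given the labels, upsets are independent, with probability $\frac23$ within cliques and $\frac13$ elsewhere. This is a sample from $\mathcal T^{\rm rev}$ in which items of label $0$ are singletons.

By exchangeability, the rows of label $1$ contain $O(n^{3/2-\gamma}/K)$ errors in expectation. With high probability there are at least $n\rho/4$ such rows. So with probability at least $0.8$, one of them has $O(n^{1/2-\gamma})=o(n\rho)$ errors. The items that this row marks as reversed then form a set of size at least $n\rho/5$ with edge density at least $\frac34$ in $G$.

By Hoeffding's inequality and a union bound, $G(n,\frac12)$ has no such set with high probability. Checking the $n$ estimated rows therefore detects the clique, contrary to the hypothesis. ∎

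## 6 Discussion and open problems

Theorem 1 is sharp up to constants, but Corollary 3 is not. We do not know whether the factor $\log^{10}n$ can be removed in polynomial time. Our algorithm is also much slower than the multistage sorting of Mao, Weed and Rigollet (2018), and we make no claim that the dependence on $k$ in Theorem 2 is optimal.

Proposition 4 shows that the bound $C^nn!$ cannot be relaxed to $(n!)^2$. It does not show that every larger model is hard. Indeed, Theorem 2 covers some models that are not small, such as linear orders with an arbitrary matching reversed. It remains open to characterize the models of doubling dimension $O(n)$, and those that can be learned efficiently at nearly the noisy sorting rate.
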